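# HAUSDORFF DISCONTINUITY OF SOLUTION MAPPINGS TO WALRAS EQUILIBRIUM PROBLEMS ON SETS OF POSITIVE MEASURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a pure exchange economy as a parametric equilibrium problem whose parameter is the vector of endowments. For continuous, strictly monotone and strictly convex preferences with the usual boundary condition, the solution mapping is known to be Hausdorff continuous on a residual set. We show that it need not be continuous almost everywhere. First, for any $I\ge3$ consumers, $L\ge4$ goods and $\alpha<1$, we construct such an economy with one utility of class $C^{1,\alpha}$ and all others of class $C^\infty$. It has a compact set of endowments of positive Lebesgue measure, each of which has exactly two equilibria and is a limit of endowments with exactly one. Next, for the same $I$ and $L$, we show that an arbitrarily small locally uniform change of any given utilities produces discontinuity on a set of positive measure. For two consumers, one of whom has a $C^1$ utility without critical points, continuity does hold almost everywhere. As applications, the gap function hypothesis of Anh and Hung and the oddness of the number of equilibria can both fail with positive probability.

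*2020 Mathematics Subject Classification.* Primary: 90C31, 91B50.

*Key words and phrases.* Parametric equilibrium problems, Walras correspondence, gap functions, Hausdorff lower semicontinuity, generic stability.

## 1. Introduction

A central question about a parametric equilibrium problem is whether its solutions survive small changes of the parameter. Upper semicontinuity of the solution mapping follows from continuity and compactness of the data, so the difficulty lies in lower semicontinuity. Zhao [21] and Kien [14] approached this property for optimization problems through a uniform lower bound on a gap function. Zhong and Huang [22] showed that a hypothesis of this kind is necessary and sufficient for weak vector quasiequilibrium problems, and Anh and Hung [1] did so for strong ones. These hypotheses involve the unknown solution sets, and so they do not tell us how often stability occurs. We examine this question for competitive economies, the model that Anh and Hung mention as a reason to study semicontinuity when the data are not smooth.

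There are two classical answers. The first is topological. The equilibrium prices depend upper semicontinuously on the endowments [11], so by Fort's theorem [9] they depend continuously on them at a residual set of points. See [8], and see Fuentes [10] for a recent version with infinitely many goods. This needs no smoothness, but a residual set can be small in measure.

The second answer concerns measure. Debreu [5] proved that, if demand is $C^1$, then outside a closed null set of endowments the equilibria are finite in number and vary smoothly. Dierker [7] showed that their number is odd. Rader [18], Shannon [19], and Páscoa and Werlang [17] obtained local uniqueness almost everywhere under weaker assumptions. The last of these papers treats concave utilities whose bordered Hessian is nonsingular almost everywhere. Semialgebraic data are covered by Blume and Zame [2], and by the general continuity theorem of Daniilidis and Pang [4].

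It is natural to ask whether the assumptions of the first answer already give continuity at almost every endowment. To our knowledge this has not been decided. The theorems that realize arbitrary excess demand functions or equilibrium sets [6, 15] do not decide it, because they concern one endowment vector. When endowments vary, utility maximization does restrict the equilibria [3].

We show that the answer is negative for $I\ge3$ consumers and $L\ge4$ goods. In our example every utility is $C^\infty$ except one, which is $C^{1,\alpha}$ with $\alpha<1$ prescribed. The failure does not come from an infinite set of equilibria: on a set of positive measure there are exactly two, and one of them disappears under arbitrarily small changes of the endowments (Theorem 4.1). For the same $I$ and $L$, economies with a discontinuity set of positive measure are dense among those satisfying our standing assumptions (Theorem 4.2). The example cannot be reproduced with two consumers (Theorem 4.3). We do not settle the cases $L=2,3$ with $I\ge3$.

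The construction uses two special consumers. The second one's demand for goods 1 and 2 traces a thin tree whose tips form a Cantor set of positive area. To be consistent with convex preferences, this behavior must be accompanied by changes in the demand for good 3. The first consumer absorbs those changes along nearly straight pieces of indifference surfaces, whose slope varies with the utility level. Nested bump functions that map a small Cantor set onto a large set are in the tradition of Whitney [20] and Kaufman [13]. Nonparallel straight indifference curves are familiar from Fenchel's example of convex preferences without a concave utility; see [12]. The new step is to combine these devices in a way that works for a set of endowments of positive measure.

Sect. 2 sets up the problem and its gap function. Sect. 3 constructs the utilities, and Sect. 4 proves the three theorems. The applications are in Sect. 5.

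## 2. Preliminaries

A function $u:\mathbb R^L_{++}\to\mathbb R$ is called *admissible* if it is continuous, strictly increasing in each variable and strictly quasiconcave, and if $\{x:u(x)\ge u(x^0)\}$ is closed in $\mathbb R^L$ for every $x^0$. An *economy* is a list $(u_1,\dots,u_I)$ of admissible functions. The parameter is the endowment $\omega=(\omega_1,\dots,\omega_I)\in\mathbb R^{IL}_{++}$.

Let $\mathbf 1=(1,\dots,1)$ and $\Delta=\{\pi\in\mathbb R^L_{++}:\pi\cdot\mathbf 1=1\}$. For $\pi\in\Delta$, let $x_i(\pi,\omega_i)$ be the maximizer of $u_i$ subject to $\pi\cdot x\le\pi\cdot\omega_i$. The excess demand and the solution mapping, or Walras correspondence, are
$$Z(\pi,\omega)=\sum_i\big(x_i(\pi,\omega_i)-\omega_i\big),\qquad W(\omega)=\{\pi\in\Delta:Z(\pi,\omega)=0\}.$$

**Lemma 2.1** (see [8, 11, 16]). *The function $Z$ is continuous, $\pi\cdot Z=0$ and $Z\ge-\sum_i\omega_i$. Moreover, $|Z|\to\infty$ as $\pi$ approaches the boundary of $\Delta$, locally uniformly in $\omega$. The mapping $W$ is upper semicontinuous with nonempty compact values.*

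Consequently, $W$ is Hausdorff continuous at $\omega$ if and only if it is lower semicontinuous there. This means that $\operatorname{dist}(\pi,W(\omega'))\to0$ as $\omega'\to\omega$, for each $\pi\in W(\omega)$.

The problem is a case of the Stampacchia type problem $(\mathrm{QEP}_2)$ of [1]. Let $\omega$ range over a compact neighborhood of a reference point $\omega^0$, put $\Delta_\epsilon=\{\pi\in\Delta:\min_k\pi_k\ge\epsilon\}$, and consider

**(EP)** Find $\pi\in\Delta_\epsilon$ such that $Z(\pi,\omega)\cdot(\pi-\pi')\ge0$ for all $\pi'\in\Delta_\epsilon$.

For small $\epsilon$, its solution set is $W(\omega)$. Indeed, at a solution the choice $\pi'=\mathbf 1/L$ gives $Z\cdot\mathbf 1\le0$. By Lemma 2.1, all prices satisfying this inequality lie in a compact subset of $\Delta$ independent of $\epsilon$. If this subset is in the relative interior of $\Delta_\epsilon$, then $Z$ is a multiple of $\mathbf 1$ at each solution, and $\pi\cdot Z=0$ gives $Z=0$.

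The gap function of [1] becomes
$$h(\pi,\omega)=\max_{\pi'\in\Delta_\epsilon}Z(\pi,\omega)\cdot(\pi'-\pi).$$
It is continuous and nonnegative, and it vanishes exactly when $\pi\in W(\omega)$. The key hypothesis of [1] reads as follows.

$(H_h(\omega^0))$: For each $r>0$ there is $\rho>0$ such that, for all $\omega$ near $\omega^0$, we have $h(\pi,\omega)\ge\rho$ whenever $\pi\in\Delta_\epsilon$ and $\operatorname{dist}(\pi,W(\omega))\ge r$.

We write $e_k$ for the coordinate vectors and $|S|$ for the Lebesgue measure of a set $S$.

## 3. Construction of the utility functions

Let $I\ge3$ and $d=L-1\ge3$. We write points of $\mathbb R^d$ as $q=(p,s,q_4,\dots,q_d)$ with $p\in\mathbb R^2$. The variable $t\in\mathbb R$ will be a utility level, and $w=(s,t)$. Fix $\beta\in(\frac12,1)$ and an integer $\nu$ such that
$$(3/\nu)^{1-\beta}\,36^{\beta}<1, \tag{1}$$
and put $n=2\nu$. The construction depends on a large integer $N$. Constants denoted by $C$ do not depend on $N$ or on the index $j$.

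*Squares.* Put $r_N=n^{-N}$ and, for $j>N$,
$$r_j=(1-j^{-2})\frac{r_{j-1}}n,\qquad \delta_j=j^{-2}\frac{r_{j-1}}n,\qquad V_j=\Big\{(2l-1)\frac{r_{j-1}}n:\ l\in\mathbb Z,\ -\nu<l\le\nu\Big\}.$$
Then $\frac12n^{-j}\le r_j\le n^{-j}$, and $V_j=-V_j$. The square of generation $N$ is $[-r_N,r_N]^2$. A square of generation $j-1$ with center $c$ has the $n^2$ children $c+v+[-r_j,r_j]^2$, $v\in V_j^2$.

The children lie in their parent and are at least $2\delta_j$ apart. They are at distance at least $\delta_j$ from the horizontal and vertical lines through $c$. Let $D$ be the set of points that belong to a square of every generation. Since $\prod_{j>N}(1-j^{-2})>0$, we have $|D|>0$.

*Windows.* Put $\rho_j=(3\nu)^{-j}$ and $\tau_j=(12\nu)^{-j}$. The window of generation $N$ is the rectangle $Q_N=[-\rho_N,\rho_N]\times[-\tau_N,\tau_N]$ in the $w$-plane. Divide each window of generation $j-1$ into $\nu$ equal columns and $4\nu$ equal rows. Each of the $n^2$ cells is the concentric triple $3Q$ of a rectangle $Q$ with half-sides $\rho_j,\tau_j$. These rectangles $Q$ are the children of the window.

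Label the children of each window of generation $j-1$ bijectively by vectors $v(Q)\in V_j^2$. Let $K\subset\operatorname{int}Q_N$ be the compact set of points that belong to a window of every generation.

For each window $Q$ choose smooth functions $\chi_Q^1,\chi_Q^2$ with values in $[0,1]$, obtained by affine rescaling of two fixed functions. We require that $\chi_Q^1=1$ on $2Q$, with support in $\operatorname{int}3Q$, and that $\chi_Q^2=1$ on $Q$, with support in $2Q$.

*Waves.* Put $\lambda_j=j^4n^{-j}$ and $\varepsilon_j=j^2n^{-j}$. Let $\varphi_j$ be the convolution of $\operatorname{dist}(\cdot,2\lambda_j\mathbb Z)$ with a standard mollifier supported in $[-\varepsilon_j,\varepsilon_j]$. Then $|\varphi_j|\le\lambda_j$, $|\varphi_j'|\le1$ and $|\varphi_j''|\le C/\varepsilon_j$. Let
$$P=\{p\in[0,\lambda_N]^2:\operatorname{dist}(p_k,\lambda_j\mathbb Z)\ge2\varepsilon_j\text{ for }k=1,2\text{ and all }j>N\}.$$
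In each coordinate we remove a set of length at most $12\lambda_N\sum_{j>N}j^{-2}$, so $|P|>0$ for large $N$. Also,
$$p\in P,\ |p'-p|\le\varepsilon_j\ \Longrightarrow\ \varphi_l'(p_k')=\varphi_l'(p_k)\in\{-1,1\}\quad(N<l\le j,\ k=1,2). \tag{2}$$

We now define
$$\psi_j(p,w)=\sum_{Q\text{ of generation }j}\ \sum_{k=1}^2v_k(Q)\,\chi_Q^k(w)\,\varphi_j(p_k),\qquad G=\sum_{j>N}\nabla_p\psi_j.$$

**Lemma 3.1.** *Let $A\ge1$, and let $N$ be large enough in terms of $A$. For $p\in P$, the map $G(p,\cdot)$ is a bijection of $K$ onto $D$. If $w\in K$ and $c=G(p,w)$, then there are points $\hat c_j\to c$ with the following property. Whenever $w'\in Q_N$ and $|p'-p|\le A|w'-w|$,*

(i) $|G(p',w')-\hat c_j|>A|w'-w|$ *for all $j\ge N$;*

(ii) $|G(p',w')-c|>A|w'-w|$ *if $w'\ne w$.*

**Proof.** Let $Q_N\supset Q_{N+1}\supset\cdots$ be the windows containing $w$, and put
$$c_j=\sum_{l=N+1}^j\big(v_1(Q_l)\varphi_l'(p_1),\ v_2(Q_l)\varphi_l'(p_2)\big).$$
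The factors $\varphi_l'(p_k)$ are signs, and changes of sign permute $V_l^2$. Hence $Q_j\mapsto c_j$ matches the windows bijectively with the centers of the squares, and it respects the relation of parent and child. Since $c_j\to c$, the first assertion follows.

Set $\hat c_j=c_j+\frac12\delta_{j+1}(1,1)$. Since $\rho_l=(2/3)^ln^{-l}$, for large $N$ we have
$$3A\rho_l<\tfrac12\delta_{l+2}\le\varepsilon_{l+1}\qquad(l\ge N). \tag{3}$$
Suppose $w'\in Q_l$. Then $|w'-w|\le3\rho_l$, so (2) applies up to generation $l+1$. The generations up to $l$ contribute exactly $c_l$ to $G(p',w')$. Choose a child $Q'$ of $Q_l$ with $w'\in3Q'$. There are three cases.

(a) If $w'\notin2Q'$, then $\chi_{Q'}^2(w')=0$ and the generations after $l+1$ contribute nothing. Thus $G(p',w')$ is on the horizontal line through $c_l$.

(b) If $w'\in2Q'\setminus Q'$, then $\chi_{Q'}^1(w')=1$ and again the later generations contribute nothing. Thus $G(p',w')$ is on the vertical line through the center of the square matched with $Q'$.

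(c) If $w'\in Q'$, then the later generations contribute at most $\sum_{j>l+1}\max V_j\le\sum_{j>l+1}(r_{j-1}-r_j)=r_{l+1}$ in absolute value to each coordinate. Thus $G(p',w')$ is in the square matched with $Q'$.

In each case $|G(p',w')-\hat c_l|\ge\frac12\delta_{l+1}$. By (3), this proves (i) when $w'\in Q_j$.

Now suppose $w'\in Q_l\setminus Q_{l+1}$. The points $c$ and $\hat c_j$, $j>l$, lie in the square centered at $c_{l+1}$, at distance at least $\frac12\delta_{l+2}$ from the vertical line through $c_{l+1}$. The square occurring in (c) is a different child. Hence, in all three cases, these points are at distance at least $\frac12\delta_{l+2}$ from $G(p',w')$. By (3), this proves (ii) and the remaining case of (i). $\square$

The functions $\psi_j$ are far from convex. We correct this by adding a function of $s$ alone, which leaves $G$ unchanged. Let $U=[-\frac14,\frac14]^d$.

**Lemma 3.2.** *For large $N$ there are a convex $C^1$ function $B$ and a function $\Psi\in C^{1,\beta}(\mathbb R^d\times\mathbb R)$, supported in $(\operatorname{int}U)\times\mathbb R$, such that*

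(i) $\Psi(q,t)=B(s)+\sum_{j>N}\psi_j(p,s,t)$ *for $|q|\le\frac18$;*

(ii) $\|\Psi\|_{C^{1,\beta}}\to0$ *as $N\to\infty$;*

(iii) $q\mapsto\Psi(q,t)+\frac14|q|^2$ *is convex for every $t$.*

**Proof.** The supports belonging to different windows of one generation are disjoint. Therefore
$$|\psi_j|+|\nabla\psi_j|\le Cn^{-j}\lambda_j/\tau_j=Cj^4(3/\nu)^j,\qquad|\nabla^2\psi_j|\le Cn^{-j}\lambda_j/\tau_j^2=Cj^436^j.$$
By interpolation and (1), $\sum_{j>N}\|\psi_j\|_{C^{1,\beta}}\to0$.

The second derivatives in $(p,s)$ satisfy the better bounds
$$|\nabla_p^2\psi_j|\le Cj^{-2},\qquad|\nabla_p\partial_s\psi_j|\le C(3/2)^j,\qquad|\partial_s^2\psi_j|\le Cj^4(9/4)^j.$$
They vanish unless $s\in S_j$, where $S_j$ is the projection to the $s$-axis of the windows of generation $j-1$. Define $B_j$ by
$$B_j(0)=B_j'(0)=0,\qquad B_j''=C_0\,j^4(9/4)^j\,1_{S_j}.$$
We have $2(3/2)^j|\xi||\xi'|\le j^{-2}|\xi|^2+j^2(9/4)^j|\xi'|^2$. Hence, for a sufficiently large constant $C_0$, the function $\psi_j+B_j+Cj^{-2}|p|^2$ is convex in $(p,s)$.

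To estimate $B_j$, we claim that every interval $T$ satisfies
$$|S_j\cap T|\le C3^{-j}|T|^\beta. \tag{4}$$
By (1), $\nu^{-l}\le\rho_l^\beta$. For $N\le l<j$, the projection of a window of generation $l$ meets $S_j$ in a set of measure
$$2\rho_{j-1}\nu^{j-1-l}=6\cdot3^{-j}\nu^{-l}\le6\cdot3^{-j}\rho_l^\beta.$$
If $\rho_{l+1}<|T|\le\rho_l$, then $T$ meets at most one such projection, and (4) follows. The case $|T|>\rho_N$ follows by taking $l=N$. If $|T|\le\rho_j$, then $|T|\le\rho_j^{1-\beta}|T|^\beta\le3^{-j}|T|^\beta$. This proves (4). It gives $\|B_j\|_{C^{1,\beta}([-1,1])}\le Cj^4(3/4)^j$.

Put $B=\sum_{j>N}B_j$ and $\Psi=\vartheta(q)\big(B+\sum_{j>N}\psi_j\big)$. Here $\vartheta$ is a fixed smooth cutoff with values in $[0,1]$, supported in $\operatorname{int}U$ and equal to $1$ for $|q|\le\frac18$. Then (i) and (ii) hold. In the sense of distributions, the Hessian in $q$ of $B+\sum\psi_j$ is at least $-C/N$ times the identity. The additional terms produced by $\vartheta$ are bounded by a constant times the $C^1$ norm of this function on $U\times\mathbb R$, which tends to zero. This proves (iii). $\square$

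We turn to the consumers. Fix a symmetric, compact, nowhere dense set $F\subset[-\frac1{16},\frac1{16}]$ that has positive measure in every neighborhood of $0$. Choose a smooth odd function $\sigma$ such that $\sigma'\ge0$, the zero set of $\sigma'$ is $F$, and
$$\Phi(z):=\int_0^z\sigma=\tfrac12z^2\qquad\text{for }|z|\ge\tfrac14.$$
To obtain $\sigma'$, start with a smooth even nonnegative function that has zero set $F$, equals $1$ for $|z|\ge\frac14$, and has a very small integral over $[0,\frac14]$. Add positive multiples of two bumps in $(\frac1{16},\frac14)$, one on each side of $\frac18$, together with their reflections. The multiples can be chosen so that $\int_0^{1/4}\sigma'=\frac14$ and $\int_0^{1/4}z\sigma'=\frac1{32}$.

Next choose a smooth function $\gamma$, supported in $(-\frac14,\frac14)$, with $|\gamma|\le\frac14$ and $\gamma(z)=z$ for $|z|\le\frac18$. Choose a smooth function $b$ with $b(t)=t$ near $0$ and $|b'|\le1$. We take $\sup|b|$ so small that $|b(t)\gamma''(z)|<\sigma'(z)$ for $\frac18\le|z|\le\frac14$. For $y\in\mathbb R^d$ put
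$$R_1(y,t)=\tfrac12y_3^2-\Phi(y_3)-b(t)\gamma(y_3),\qquad R_2(y,t)=\min_q\big\{\tfrac12|q+y|^2+\Psi(q,t)\big\},$$
and $R_i=0$ for $i\ge3$.

Finally, let $J$ be a smooth function on an open interval containing $[-\frac12,\frac12]$, with $J''>0$ and $J(z)=\frac12z^2$ for $|z|\le\frac12$. Its behavior elsewhere will be chosen in Sect. 4. Set
$$g_i(y,t)=-\sum_{k=1}^dJ(y_k)+R_i(y,t).$$

**Lemma 3.3.** *For large $N$ the following statements hold.*

(i) *Each $g_i$ with $i\ne2$ is $C^\infty$, and $g_2$ is locally $C^{1,\beta^2}$. The functions $R_i$ are bounded and $|\partial_tg_i|\le\frac12$. Moreover, $\|R_2\|_{C^1}\to0$ as $N\to\infty$.*

(ii) *Each $g_i(\cdot,t)$ is strictly concave.*

(iii) *At each point and for each $i,k$, either $\partial_{y_k}g_i=-J'(y_k)$, or both $|y_k|\le\frac14$ and $|\partial_{y_k}g_i|\le\frac14$.*

(iv) *For $y\in U$, we have $q=\nabla_yg_2(y,t)$ if and only if $y=-q-\nabla_q\Psi(q,t)$. In that case $g_2(y,t)-q\cdot y=\frac12|q|^2+\Psi(q,t)$.*

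**Proof.** By Lemma 3.2(iii), the minimum defining $R_2$ is attained at the unique solution $q(y,t)$ of $q+\nabla_q\Psi(q,t)=-y$. The left side is strongly monotone in $q$. Hence $q(y,t)$ is Lipschitz in $y$ and $\beta$-Hölder in $t$, and $q(\cdot,t)$ is a bijection of $\mathbb R^d$. It equals $-y$ off $U$, so it maps $U$ onto $U$, and $R_2=0$ off $U$.

The envelope theorem gives $\nabla_yR_2=q+y=-\nabla_q\Psi(q,t)$ and $\partial_tR_2=\partial_t\Psi(q,t)$, with $q=q(y,t)$. This proves (iv), and also (i) and (iii) for $i=2$. The function $R_2-\frac12|y|^2$ is a minimum of affine functions of $y$, and its gradient $q(\cdot,t)$ is injective. It is therefore strictly concave. So $g_2(\cdot,t)$ is strictly concave near every point, which proves (ii) for $i=2$.

For $i=1$ and $|y_3|\le\frac14$, we have $\partial_{y_3}^2g_1=-\sigma'(y_3)-b(t)\gamma''(y_3)$, which is negative off the nowhere dense set $F$. Hence $\partial_{y_3}g_1$ decreases strictly from $\frac14$ to $-\frac14$ on this interval. The remaining assertions are immediate. $\square$

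A *model bundle* is a pair $(y,m)$ with $m\in\mathbb R$. The *model utility* $u_i^*(y,m)$ is the unique solution $t$ of
$$t=m+g_i(y,t).$$
It has the same regularity as $g_i$, and its gradient is a positive multiple of $(\nabla_yg_i,1)$. Its upper level sets are $\{m+g_i(y,t)\ge t\}$. By Lemma 3.3(ii) and strict monotonicity in $m$, it is strictly quasiconcave.

## 4. Hausdorff continuity of solution mappings

We first work in model coordinates. The value of $(y,m)$ at the price $q$ is $m+q\cdot y$. Consumer $i$ has the endowment $(a_i,\theta_i)$, and we put $\Omega=\sum_ia_i$. If consumer $i$ receives $y^i$ and attains the utility level $t_i$, then the equilibrium conditions are
$$q=\nabla_yg_i(y^i,t_i),\qquad t_i=\theta_i+q\cdot(a_i-y^i)+g_i(y^i,t_i),\qquad\sum_iy^i=\Omega. \tag{5}$$
The first-order conditions are sufficient because $g_i(\cdot,t_i)$ is concave. The market for $m$ clears by the budget equations.

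Fix a reference endowment $\omega^0$ with
$$a_1^0=e_1,\qquad a_2^0=e_2,\qquad\sum_ia_i^0=0,\qquad\theta_i^0=0\ \text{ for all }i. \tag{6}$$
Write $t=t_2$ and $z=y_3^1$. When $q$, the $y^i$ and the $t_i$ are near zero, the first-order conditions say that
$$y^1_k=-q_k\ (k\ne3),\qquad t_1=-s-\sigma(z),\qquad y^2=-q-\nabla_q\Psi(q,t),\qquad y^i=-q\ (i\ge3).$$
Put $\zeta(z)=(1+z)\sigma(z)-\Phi(z)$. Substitution turns (5) into the following system for $X=(q,t,z)$:
$$\theta_1=-s-q\cdot a_1-\tfrac12(|q|^2-s^2)-\zeta(z), \tag{7}$$
$$\theta_2=t-q\cdot a_2-\tfrac12|q|^2-\Psi(q,t), \tag{8}$$
$$(\Omega_1,\Omega_2)=-Ip-G(p,w), \tag{9}$$
$$\Omega_3=z-(I-1)s-\partial_s\Psi(q,t),\qquad\Omega_k=-Iq_k\quad(k\ge4). \tag{10}$$
Conversely, a small solution of (7)–(10), for an endowment near $\omega^0$, gives a solution of (5) whose bundles are all near the origin.

Since $\zeta'=(1+z)\sigma'$, the function $\zeta$ is nondecreasing on $[-1,1]$, and
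$$|\zeta(z')-\zeta(z)|\le C|z'-z|^2\qquad(z\in F,\ |z'|\le1). \tag{11}$$

In the next statement, a *local solution* is a solution of (7)–(10) with $|X|\le\eta_0$.

**Proposition 1.** *There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0)$ and all sufficiently large $N$, there is a compact set $E$ of endowments with the following properties.*

(i) *$E$ has positive measure and lies within distance $\eta$ of $\omega^0$.*

(ii) *Each $\omega\in E$ has exactly one local solution with $w\in Q_N$. This solution satisfies $w\in K$ and $|X|<\eta$.*

(iii) *Each $\omega\in E$ is a limit of endowments $\omega^j$ that have no local solution with $w\in Q_N$.*

*In addition, every endowment within distance $\eta_0$ of $\omega^0$ has at most one local solution with $w\notin\operatorname{int}Q_N$.*

**Proof.** We choose $\eta_0$ small, then the constant $A$ of Lemma 3.1 large, and then $N$ large. The constants $C$ below are independent of these choices.

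*Step 1: the set $E$.* As linear coordinates on endowments we use $\Omega$, all the $\theta_i$, and the $a_i$ with $i\ne3$. Let all coordinates other than $(\theta_1,\theta_2,\Omega_1,\Omega_2,\Omega_3)$ range over a small closed ball around their reference values, and put $q_k=-\Omega_k/I$ for $k\ge4$. Let $F'$ be the intersection of $F$ with a small closed interval around $0$. For
$$(p,w,z)\in P\times K\times F',$$
define the five remaining coordinates by (7)–(10). Let $E$ be the set of endowments obtained in this way.

The set $E$ is compact. As $N\to\infty$, the sets $P$ and $K$ shrink to the origin and $\Psi\to0$ in $C^1$. So we can arrange that $|\omega-\omega^0|<\eta$ and $|X|<\eta$ throughout.

*Step 2: $E$ has positive measure.* By Fubini's theorem, it suffices to fix the other coordinates and show that the five-dimensional section of $E$ has positive measure.

For $(p,c)\in P\times D$, let $w(p,c)\in K$ be the point with $G(p,w)=c$. Lemma 3.1(ii) gives
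$$|w(p,c)-w(p',c')|\le A^{-1}\big(|p-p'|+|c-c'|\big).$$
Let $\Theta(p,c)=(\theta_1+\zeta(z),\theta_2,\Omega_1,\Omega_2)$ be given by (7)–(9) with $w=w(p,c)$. This expression does not depend on $z$. It differs from the invertible linear map $(p,c)\mapsto(-p,-Ip-c)$ by a map with Lipschitz constant at most $C(\eta_0+A^{-1}+\|\Psi\|_{C^1})$. Hence $\Theta$ is bi-Lipschitz with uniform constants, and $Y=\Theta(P\times D)$ has positive measure in $\mathbb R^4$.

For $\xi\in Y$, let $\mu(\xi)$ be the value of $(I-1)s+\partial_s\Psi(q,t)$ at $\Theta^{-1}(\xi)$. The function $\mu$ is $\beta$-Hölder, with a uniform constant. The section of $E$ is
$$\big\{(\xi-\zeta(z)e_1,\ z-\mu(\xi)):\xi\in Y,\ z\in F'\big\}.$$
For $\xi'\in\mathbb R^4$, let $F_{\xi'}=\{z\in F':\xi'+\zeta(z)e_1\in Y\}$. The fiber of the section over $\xi'$ is the image of $F_{\xi'}$ under
$$z\mapsto z-\mu(\xi'+\zeta(z)e_1).$$
By (11), the second term varies by at most $C|z-z'|^{2\beta}$ between two points of $F_{\xi'}$. Since $2\beta>1$ and $F'$ has small diameter, this is at most $\frac12|z-z'|$. The map therefore has a $2$-Lipschitz inverse, and the fiber has measure at least $\frac12|F_{\xi'}|$. Since $\int|F_{\xi'}|\,d\xi'=|Y||F'|>0$, assertion (i) follows.

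*Step 3: solutions in $Q_N$.* Let $\omega\in E$, let $X$ be a solution that produces it in Step 1, and put $c=G(p,w)$. Let $X'$ be a local solution for an endowment $\omega'$ that differs from $\omega$ only in the coordinates $\Omega_1,\Omega_2$. Then $q_k'=q_k$ for $k\ge4$.

Subtract the two copies of (7) and of (8). Since $a_1,a_2$ are close to $e_1,e_2$, and $q,q',\nabla\Psi$ are small, we obtain
$$|p'-p|\le C\big(|w'-w|+|\zeta(z')-\zeta(z)|\big).$$
By (10), $|z'-z|\le C(|p'-p|+|w'-w|)^\beta$. Since $z\in F$, (11) gives
$$|\zeta(z')-\zeta(z)|\le C\eta_0^{2\beta-1}\big(|p'-p|+|w'-w|\big).$$
For small $\eta_0$ it follows that $|p'-p|\le C|w'-w|$. By the choice of $A$,
$$I|p'-p|\le A|w'-w|. \tag{12}$$

Suppose now that $w'\in Q_N$. If $\omega'=\omega$, then (9) gives $G(p',w')-c=-I(p'-p)$. By (12) and Lemma 3.1(ii), $w'=w$. Then $p'=p$ by (12), and $z'=z$ by (10). This proves (ii).

Define $\omega^j$ by adding $c-\hat c_j$ to $(\Omega_1,\Omega_2)$, so that $\omega^j\to\omega$. If $\omega'=\omega^j$, then (9) gives $G(p',w')-\hat c_j=-I(p'-p)$. Together with (12), this contradicts Lemma 3.1(i). This proves (iii).

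*Step 4: solutions outside $\operatorname{int}Q_N$.* There $G=0$ and $\Psi=B(s)$, so $\Omega$ determines $p$ and the $q_k$ with $k\ge4$. By (10), $z=\Omega_3+(I-1)s+B'(s)$ is increasing in $s$. The third coordinate of $a_1$ is small and $\zeta$ is nondecreasing, so the right side of (7) is strictly decreasing in $s$. Thus $s$ and $z$ are unique, and (8) determines $t$. $\square$

**Theorem 4.1.** *Let $I\ge3$, $L\ge4$ and $0<\alpha<1$. There is an economy in which $u_2$ is locally $C^{1,\alpha}$, all other utilities are $C^\infty$, and all gradients are strictly positive, and which has the following property. There is a compact set $E\subset\mathbb R^{IL}_{++}$ of positive Lebesgue measure such that, for every $\omega\in E$,*

(i) *$W(\omega)$ has exactly two elements;*

(ii) *$\omega$ is a limit of endowments $\omega^j$ for which $W(\omega^j)$ has exactly one element.*

*In particular, $W$ is not lower semicontinuous at any point of $E$.*

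**Proof.** Choose $\beta$ with $\beta^2\ge\alpha$. Choose $J$ on $(-2,\infty)$ with $J'<1$ and $J(z)\to+\infty$ as $z\downarrow-2$. Let $f$ be smooth and concave on $(0,\infty)$, with $f(x)=x$ for $x\ge1$ and $f(x)\to-\infty$ as $x\downarrow0$. Thus $f'\ge1$. Put $M=4dI+3$ and use the coordinates
$$x_k=2+y_k\quad(k\le d),\qquad x_L=M+m-\sum_ky_k.$$
At prices proportional to $(1+q_1,\dots,1+q_d,1)$, the value of a bundle is $m+q\cdot y$ plus a term depending only on $q$. Define $u_i(x)$ as the solution $t$ of
$$t=f(x_L)-M+\sum_ky_k+g_i(y,t).$$
By Lemma 3.3, $u_i$ has the stated regularity, has a strictly positive gradient and is strictly quasiconcave. It tends to $-\infty$ at each boundary point of the orthant, so it is admissible. It equals $u_i^*$ where $x_L\ge1$.

Take $\omega^0$ as in (6), with $a_3^0=-e_1-e_2$ and $a_i^0=0$ for $i\ge4$. We claim that, as $N\to\infty$ and $\omega\to\omega^0$, *every* equilibrium satisfies (5) with $(q,y^i,t_i)\to0$.

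At an equilibrium we have $1+q_k=(1+\partial_{y_k}g_i)/f'(x_{iL})$ for all $i$ and $k$. For each $k$, some consumer has $y_k^i\ge\Omega_k/I\ge-\frac14$. Lemma 3.3(iii) then gives $q_k\le\frac14$. So each consumer spends less than $4dI$ on the first $d$ goods, while owning at least $M-2$ units of the last good. Hence $x_{iL}>1$ for all $i$, and (5) holds. Lemma 3.3(iii) now gives $y_k^i\ge-\frac14$ for all $i,k$. Together with market clearing and the budget equations, this confines $(q,y^i,t_i)$ to a compact set.

Any limit point solves (5) with $R_2=0$ and $\omega=\omega^0$. For $k\ne3$, all consumers then satisfy $q_k=-J'(y_k^i)$, so $y_k^i=0$ and $q_k=0$. For the third good, $s=-J'(-z/(I-1))$, so $sz>0$ unless $z=0$. The budget equation of consumer 1 is
$$t_1-g_1(ze_3,t_1)=-sz.$$
By concavity, $t_1=g_1(ze_3,t_1)-sz\ge g_1(0,t_1)=0$. The function $t\mapsto t-g_1(ze_3,t)$ is increasing, and it is nonnegative at $t=0$ because $g_1(\cdot,0)$ has maximum value $0$. Hence $-sz\ge0$. Thus $z=s=0$, and all the $y^i$ and $t_i$ vanish. The claim follows.

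Now choose $\eta$ small and $N$ large. For endowments within distance $2\eta$ of $\omega^0$, the equilibria then correspond bijectively to the local solutions; note that a price determines the demands and hence $X$. Let $E$ and $\omega^j\to\omega\in E$ be given by Proposition 1.

For large $j$, the endowment $\omega^j$ has an equilibrium by Lemma 2.1. By Proposition 1, this equilibrium has $w\notin Q_N$ and is unique. A limit point of these equilibria is an equilibrium for $\omega$ with $w\notin\operatorname{int}Q_N$, and there is only one such equilibrium. By Proposition 1(ii), $\omega$ has exactly one further equilibrium, with $w\in K$. This proves (i) and (ii). A single point cannot approximate two distinct points, so $W$ is not lower semicontinuous at $\omega$. $\square$

Proposition 1 is local and is unaffected by affine changes of coordinates. This allows us to insert it into any economy.

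**Theorem 4.2.** *Let $I\ge3$ and $L\ge4$, let $(u_1,\dots,u_I)$ be an economy, and let $O\subset\mathbb R^{IL}_{++}$ be nonempty and open. Then $(u_1,\dots,u_I)$ is a locally uniform limit of economies whose solution mappings fail to be lower semicontinuous on a compact subset of $O$ of positive measure.*

**Proof.** After composing with increasing homeomorphisms, we may assume that each $u_i$ has range $\mathbb R$. Choose $\omega^0\in O$ and an equilibrium with price $\pi$ and allocation $(\bar x_i)$. The vectors $\omega_i^0-\bar x_i$ lie in $\pi^\perp$. Small transfers in $\pi^\perp$ from consumer 3 to consumers 1 and 2 preserve this equilibrium. So we may assume that $\omega_1^0-\bar x_1$ and $\omega_2^0-\bar x_2$ are linearly independent.

Choose a linear isomorphism $\Lambda:\mathbb R^d\to\pi^\perp$ with $\Lambda e_i=\omega_i^0-\bar x_i$ for $i=1,2$. For $\kappa>0$, give consumer $i$ the coordinates
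$$x=\bar x_i+\Lambda y+\kappa m\mathbf 1.$$
Define the price $\pi_q$ by $\pi_q\cdot(\Lambda y+\kappa m\mathbf 1)=\kappa(m+q\cdot y)$. Then $q\mapsto\pi_q$ is an affine chart of the hyperplane containing $\Delta$, and $\pi_q=\pi+O(\kappa|q|)$. In these coordinates the budget and market equations are those of the model, and $\omega^0$ satisfies (6).

Choose $J$ on all of $\mathbb R$, with bounded derivative, and put $\ell_i(x)=\kappa u_i^*(y,m)$. The function $\ell_i$ is strictly quasiconcave on $\mathbb R^L$. Its gradient is a positive multiple of $\pi_q$ with $q=\nabla_yg_i$, and this $q$ is bounded by Lemma 3.3(iii). Hence $\ell_i$ is strictly increasing for small $\kappa$. Also
$$\ell_i(x)=\pi\cdot(x-\bar x_i)+\kappa g_i(y,u_i^*)\longrightarrow\pi\cdot(x-\bar x_i)\qquad(\kappa\to0),$$
locally uniformly in $x$ and uniformly in large $N$.

Put $M_i=\pi\cdot\bar x_i$, and let $\Xi_i(r)$ be the maximum of $u_i$ subject to $\pi\cdot x\le M_i\exp(r/M_i)$. The function $\Xi_i$ is continuous and strictly increasing on $\mathbb R$. Since $M_i\exp(r/M_i)\ge M_i+r$, we have
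$$u_i(x)\le\Xi_i\big(\pi\cdot(x-\bar x_i)\big),\qquad\text{with equality at }x=\bar x_i.$$
Define
$$\tilde u_i=\min\{u_i,\ \Xi_i\circ\ell_i-\kappa\}.$$
These functions are admissible. As $\kappa\to0$, they converge to $u_i$ locally uniformly, and uniformly in large $N$.

Fix a small $\kappa$. As $N\to\infty$, each $u_i^*$ converges uniformly to a continuous function that vanishes at the origin. Hence $\tilde u_i=\Xi_i\circ\ell_i-\kappa$ on an open neighborhood of $\bar x_i$ that does not depend on large $N$. On this neighborhood, $\tilde u_i$ represents the model preferences.

Apply Proposition 1 with $\eta$ so small that $E\subset O$ and the bundles of the solutions in Proposition 1(ii) lie in these neighborhoods. Each such bundle is a local maximizer of $\tilde u_i$ on its budget set, and so a global one by strict quasiconcavity. Thus, for $\omega\in E$, the solution $X$ is an equilibrium of the new economy.

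Suppose its price were a limit of equilibrium prices for the endowments $\omega^j$. By continuity of demand, the allocations would converge as well. For large $j$ we would obtain local solutions for $\omega^j$ converging to $X$. Since $w\in K\subset\operatorname{int}Q_N$, this contradicts Proposition 1(iii). $\square$

The next result shows that the bound $I\ge3$ in Theorem 4.1 is optimal.

**Theorem 4.3.** *Consider an economy with $I=2$ and any $L\ge2$, and suppose that $u_1$ is $C^1$ with nowhere vanishing gradient. Then each line in the endowment space with direction $(\mathbf 1,-\mathbf 1)$ contains at most countably many points of discontinuity of $W$, and $W$ is Hausdorff continuous almost everywhere.*

**Proof.** Put $\bar\omega=\omega_1+\omega_2$. For $\inf u_1<t<u_1(\bar\omega)$, let $x(t,\bar\omega)$ maximize $u_2(\bar\omega-x)$ subject to $u_1(x)\ge t$. This problem has a strictly feasible point, and the feasible points at least as good as it form a compact set. The maximizer is unique, and by the maximum theorem it is continuous in $(t,\bar\omega)$. Let $\pi(t,\bar\omega)$ be the multiple of $\nabla u_1(x(t,\bar\omega))$ whose coordinates sum to one.

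By the two welfare theorems, the equilibrium prices are exactly the prices $\pi(t,\bar\omega)$ for which the continuous function
$$\varsigma(t,\omega)=\pi(t,\bar\omega)\cdot\big(\omega_1-x(t,\bar\omega)\big)$$
vanishes. If $\varsigma(\cdot,\omega)$ takes both signs in every neighborhood of each of its zeros, then the intermediate value theorem shows that $W$ is lower semicontinuous at $\omega$.

At a point of discontinuity there is therefore a compact interval $T$ with rational endpoints on which the minimum or the maximum of $\varsigma(\cdot,\omega)$ is zero. These are countably many Borel conditions on $\omega$. Since $\varsigma(t,\omega+r(\mathbf 1,-\mathbf 1))=\varsigma(t,\omega)+r$, each of them holds at no more than one point of each line. Fubini's theorem completes the proof. $\square$

**Remark 1.** Theorem 4.1 is consistent with Debreu's theorem [5], which requires $C^1$ demand. Although $u_1$ is $C^\infty$, its indifference surfaces have zero curvature in one direction where $y_3\in F$ and $x_L>1$. The utility $u_2$ has only the Hölder regularity stated.

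**Remark 2.** The construction uses two goods for the Cantor set $D$, one for the correction $B$, and a numeraire. We do not know whether continuity holds almost everywhere for every economy with $L\le3$. Nor do we decide whether the discontinuity set can have full measure in an open set.

## 5. Applications

We return to the hypothesis $(H_h)$ of Sect. 2. The equivalence in the next result is the pointwise form of [1, Theorem 4.2] for problem (EP). We include its short proof.

**Corollary 1.** *In every economy, $(H_h(\omega))$ holds if and only if $W$ is lower semicontinuous at $\omega$, and so it holds on a residual set. Moreover,*

(i) *if $I\ge3$ and $L\ge4$, it fails on a set of positive measure for the economy of Theorem 4.1, and also for a set of economies that is dense under locally uniform convergence;*

(ii) *under the assumptions of Theorem 4.3, it holds almost everywhere.*

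**Proof.** Suppose $(H_h(\omega))$ holds and $\pi\in W(\omega)$. As $\omega'\to\omega$ we have $h(\pi,\omega')\to0$, and hence $\operatorname{dist}(\pi,W(\omega'))\to0$.

If the hypothesis fails, there are $r>0$, $\omega^j\to\omega$ and $\pi^j\in\Delta_\epsilon$ with $h(\pi^j,\omega^j)\to0$ and $\operatorname{dist}(\pi^j,W(\omega^j))\ge r$. Along a subsequence, $\pi^j$ converges to some $\pi\in W(\omega)$, and $\operatorname{dist}(\pi,W(\omega^j))\ge r/2$. So $W$ is not lower semicontinuous at $\omega$.

The remaining assertions follow from Fort's theorem [9] and Theorems 4.1–4.3. $\square$

The second application concerns the number of equilibria. It shows that, even at endowments with finitely many equilibria, the almost everywhere oddness in [7] does not extend to $C^{1,\alpha}$ utilities.

**Corollary 2.** *In the economy of Theorem 4.1,*

(i) *the number of equilibria is finite and even on a set of endowments of positive measure;*

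(ii) *the set of endowments with a unique equilibrium has a boundary of positive measure.*

**Proof.** By Theorem 4.1, every point of $E$ has two equilibria and lies in that boundary. $\square$

Thus, if the endowments of this economy are drawn from a strictly positive density, then with positive probability no measurement of finite precision can decide whether the equilibrium is unique.
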